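# A Short Convergence Proof for the Distributed Stochastic Approximation Algorithm With Expanding Truncations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed stochastic approximation algorithm with expanding truncations (DSAAWET) of Lei and Chen lets networked agents seek a root of the sum of their local functions. Lei and Chen proved that the estimates reach consensus and approach the root set. They assumed vanishing nonsummable step sizes, continuous local functions, a suitable Lyapunov function, doubly stochastic weights on a jointly connected network, and a pathwise noise condition. This paper gives a short, self-contained proof of their theorem under the same assumptions. The key observation is that, a fixed number of steps after a late increase of the largest truncation number, all agents share that number and lie close to the reset point. It therefore suffices to study the untruncated recursion on intervals where it is bounded and near consensus. No auxiliary estimates or auxiliary noises are needed.

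**Index Terms**

Distributed stochastic approximation, expanding truncations, consensus, Lyapunov function.

## I. INTRODUCTION

### A. Background and Motivations

Many estimation and optimization tasks over networks are solved by letting each agent average its neighbors' estimates and add a local correction [1]–[3]. With noisy corrections, such a scheme is a distributed form of the stochastic approximation (SA) algorithm of Robbins and Monro [4]. Its estimates may be unbounded unless the growth of the functions is restricted. For a single agent, Chen and Zhu [5] removed this restriction by restarting the algorithm whenever it leaves a ball and enlarging the ball at each restart; see also [6].

Lei and Chen extended this device to networks and proved convergence [7, Theorem 3.2]. The difficulty is that the agents restart at different times. Their proof constructs auxiliary estimates that restart simultaneously, together with auxiliary noises. It then verifies a recursion for these sequences, transfers the noise condition to them, and derives local bounds along arbitrary convergent subsequences before a Lyapunov argument can begin. The revised version [8] retains this construction, and we know of no other proof.

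The proof below avoids these preparations by following one scalar: the largest distance from the reset point among the agents with the highest truncation number. This distance is zero when a new highest number appears, and it grows by vanishing increments while it stays bounded. The new number, in contrast, reaches every agent in a fixed number of steps. Hence a late restart is complete before the restarted agents have moved appreciably, and it leaves the network almost in consensus. From then on, one first-order expansion of the Lyapunov function yields both boundedness and convergence.

Several ingredients come from earlier work. The level-crossing argument along convergent subsequences is Chen's method [6], also used in [7], [8]. The consensus estimate is classical [1], [2], and the bounded propagation time of truncation numbers is shown in [7]. Treating disagreement and average separately is standard; see [3]. In the centralized setting, the principle that a sufficiently late restart stays in a compact set appears in [6], [9], [10]. In particular, Lelong [10] gives a short proof for a unique root and a quadratic Lyapunov function, using the fact that a small step from a bounded set cannot trigger a late truncation. What is new here is the treatment of the network restart in Lemma 4.4 and the resulting reduction. No result of these papers is used without proof.

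Section II recalls the algorithm, and Section III states the assumptions and the theorem. Section IV contains the proof, with the standard network lemma proved in the Appendix. Section V concludes.

### B. Graph Theory Notations

The agents form the set $\mathcal V=\{1,\dots,N\}$. Communication at time $k$ is given by a nonnegative matrix $W(k)=[\omega_{ij}(k)]$ with positive diagonal. Its edge set is $\mathcal E(k)=\{(j,i):\omega_{ij}(k)>0\}$, and the neighbors of $i$ are $N_i(k)=\{j:\omega_{ij}(k)>0\}$. Thus $i\in N_i(k)$.

A digraph is strongly connected if each node can be reached from every other one. A nonnegative matrix is doubly stochastic if all its row and column sums are 1. We write $\Pi$ for the $N\times N$ matrix with all entries $1/N$.

Vectors carry the Euclidean norm and matrices the Frobenius norm. Time intervals $[a,b]$ consist of integers, and $I_{[\cdot]}$ is an indicator. Empty sums and empty maxima are zero.

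## II. DSAAWET

### A. Problem Formulation

Agent $i$ has a local function $f_i:\mathbb R^l\to\mathbb R^l$. The network seeks a point of the root set $J$, where
$$
f=\frac1N\sum_{i=1}^N f_i,\qquad J=\{x\in\mathbb R^l:f(x)=0\}.
$$
As is implicit in [7], $J$ is nonempty, so the distance $d(x,J)$ is finite. Agent $i$ holds an estimate $x_{i,k}$ and observes
$$
O_{i,k+1}=f_i(x_{i,k})+\varepsilon_{i,k+1},\tag{1}
$$
where $\varepsilon_{i,k+1}$ is the noise.

### B. Definition of DSAAWET

Fix a reset point $x^*$, step sizes $\gamma_k$, and positive bounds $M_m\uparrow\infty$ with $M_1\ge\|x^*\|$. The initial estimates are arbitrary, and the truncation numbers start at $\sigma_{i,0}=0$. At time $k$, agent $i$ computes
$$
\hat\sigma_{i,k}=\max_{j\in N_i(k)}\sigma_{j,k},\tag{2}
$$
$$
x'_{i,k+1}=\begin{cases}
x^*,&\sigma_{i,k}<\hat\sigma_{i,k},\\[1mm]
\displaystyle\sum_{j\in N_i(k)}\omega_{ij}(k)\big(x_{j,k}I_{[\sigma_{j,k}=\hat\sigma_{i,k}]}+x^*I_{[\sigma_{j,k}<\hat\sigma_{i,k}]}\big)+\gamma_kO_{i,k+1},&\sigma_{i,k}=\hat\sigma_{i,k},
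\end{cases}\tag{3}
$$
$$
(x_{i,k+1},\sigma_{i,k+1})=\begin{cases}
(x'_{i,k+1},\ \hat\sigma_{i,k}),&\|x'_{i,k+1}\|\le M_{\hat\sigma_{i,k}},\\
(x^*,\ \hat\sigma_{i,k}+1),&\text{otherwise}.
\end{cases}\tag{4}
$$

Let $X_k$ and $O_k$ be the $N\times l$ matrices with rows $x_{i,k}^T$ and $O_{i,k}^T$. The average, the disagreement and the largest truncation number are
$$
x_k=\frac1N\sum_{i=1}^Nx_{i,k},\qquad X_{\perp,k}=(I_N-\Pi)X_k,\qquad \sigma_k=\max_i\sigma_{i,k}.
$$
The rows of $X_{\perp,k}$ are $(x_{i,k}-x_k)^T$.

**Remark 2.1:** By (2) and (4), each $\sigma_{i,k}$ is nondecreasing in $k$, and $\sigma_{k+1}-\sigma_k\in\{0,1\}$. If all truncation numbers equal $m$ at both times $k$ and $k+1$, then $\|x_{i,k+1}\|\le M_m$ for all $i$, and
$$
X_{k+1}=W(k)X_k+\gamma_kO_{k+1}.\tag{5}
$$

## III. CONVERGENCE RESULT

### A. Assumptions

Put $\Gamma(n,k)=\sum_{s=n}^{k-1}\gamma_s$. The following are the assumptions of [7].

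**A1** $\gamma_k>0$, $\gamma_k\to0$, and $\sum_k\gamma_k=\infty$.

**A2** There is a continuously differentiable $v:\mathbb R^l\to\mathbb R$, with gradient $v_x$, such that

- i) $\sup_{\delta\le d(x,J)\le\Delta}f(x)^Tv_x(x)<0$ whenever $0<\delta\le\Delta$;
- ii) $v(J)$ is nowhere dense;
- iii) $v(x^*)<\inf_{\|x\|=c_0}v(x)$ for some $c_0>\|x^*\|$.

**A3** Each $f_i$ is continuous.

**A4** The network satisfies the following:

- i) each $W(k)$ is doubly stochastic with positive diagonal;
- ii) all positive entries of all $W(k)$ are at least some $\eta\in(0,1)$;
- iii) the edges lying in $\mathcal E(k)$ for infinitely many $k$ form a strongly connected digraph $\mathcal G_\infty$ on $\mathcal V$;
- iv) for some integer $B\ge1$, each edge of $\mathcal G_\infty$ lies in $\mathcal E(k)\cup\dots\cup\mathcal E(k+B-1)$ for every $k\ge0$.

**A5** For each agent $i$,

- i) $\gamma_k\varepsilon_{i,k+1}\to0$;
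- ii) if $n_1<n_2<\cdots$ and $x_{i,n_p}$ converges, then for all sufficiently large $K$,
$$
\lim_{T\to0}\limsup_{p\to\infty}\frac1T\max_{k\ge n_p:\ \Gamma(n_p,k)\le T}\Big\|\sum_{s=n_p}^{k-1}\gamma_s\varepsilon_{i,s+1}I_{[\|x_{i,s}\|\le K]}\Big\|=0 .
$$

**Remark 3.1:** In [7], the sum in A5 ii) ends at $\max\{m:\sum_{s=n_p}^m\gamma_s\le t_p\}$, and the limit is required for all choices of $t_p\in[0,T]$. Choosing $t_p$ to maximize the norm shows that the two forms are equivalent. The threshold for $K$ may depend on the agent and on the subsequence.

### B. Convergence Theorem

**Theorem 3.2 (Lei and Chen):** Let $J\neq\emptyset$, let A1–A4 hold, and let the estimates be generated by (2)–(4) from arbitrary initial values. On every sample path satisfying A5,
$$
X_{\perp,k}\to0\qquad\text{and}\qquad d(x_k,J)\to0 .\tag{6}
$$
Moreover, on such a path $\{X_k\}$ is bounded, (5) holds for all large $k$, and the limit points of $\{x_k\}$ form a connected subset of $J$.

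Assertion (6) is Theorem 3.2 of [7]. The remaining assertions give the additional conclusions of [8, Theorem 3.4].

## IV. PROOF OF THEOREM 3.2

Throughout this section A1–A4 hold, and a sample path satisfying A5 is fixed. The proof has three steps.

1. On late intervals where the recursion is untruncated, bounded and near consensus, $v(x_k)$ cannot rise by a fixed amount.
2. Infinitely many truncations would produce such intervals leading from $x^*$ to the sphere $\|x\|=c_0$, where $v$ is larger. So the truncations cease.
3. All late intervals are then of this kind, which gives convergence.

We use A5 i) only through the following consequence of A1, A3 and A5 i): for every $R>0$,
$$
\mu_k(R)\triangleq\max_i\ \gamma_k\|O_{i,k+1}\|\,I_{[\|x_{i,k}-x^*\|\le R]}\to0 .\tag{7}
$$
We also need two standard facts about the network.

**Lemma 4.1:** Let $L=NB$ and $\theta=\eta^L$.

i) $\sigma_{i,k+L}\ge\sigma_k$ for all $i$ and $k$.

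ii) If (5) holds at the times $a,\dots,k-1$, then
$$
\|X_{\perp,k}\|\le(1-\theta)^{\lfloor (k-a)/L\rfloor}\|X_{\perp,a}\|+\frac L\theta\max_{a\le s<k}\gamma_s\|O_{s+1}\|.\tag{8}
$$

*Proof:* The proof is given in the Appendix. ∎

### A. Regular Intervals

Call a sequence of intervals $[a_p,b_p]$ with $a_p\le b_p<a_{p+1}$ *regular* if

- **R1** (5) holds whenever $a_p\le k<b_p$;
- **R2** $X_k$ is bounded on the union of the intervals;
- **R3** $X_{\perp,a_p}\to0$.

Since the columns of $W(k)$ sum to 1, averaging the rows of (5) gives
$$
x_{k+1}=x_k+\frac{\gamma_k}N\sum_{i=1}^N\big(f_i(x_{i,k})+\varepsilon_{i,k+1}\big).\tag{9}
$$
For a regular sequence, (7)–(9) therefore imply
$$
\max_{a_p\le k\le b_p}\|X_{\perp,k}\|\to0,\qquad \max_{a_p\le k<b_p}\|x_{k+1}-x_k\|\to0 .\tag{10}
$$
In particular, regularity is preserved on passing to a subsequence or to nonempty subintervals.

The next lemma says that regular intervals which start away from $J$, and on which $v$ does not drop, are negligible.

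**Lemma 4.2:** Let $[a_p,b_p]$ be regular, with $x_{a_p}\to\bar x\notin J$. Suppose that $v(x_k)\ge v(\bar x)-\beta_p$ for all $k\in[a_p,b_p]$, where $0\le\beta_p\to0$. Then $\Gamma(a_p,b_p)\to0$ and $x_{b_p}\to\bar x$.

*Proof:* Collect all error terms in
$$
e_p(T)=\|x_{a_p}-\bar x\|+\beta_p+\sup_{s\ge a_p}\gamma_s+\max_i\max_{\substack{k\in[a_p,b_p]\\ \Gamma(a_p,k)\le T}}\Big\|\sum_{s=a_p}^{k-1}\gamma_s\varepsilon_{i,s+1}\Big\|.
$$
By R3, $x_{i,a_p}\to\bar x$ for every $i$, so A5 ii) applies to every agent along $\{a_p\}$. By R2, its indicators equal 1 on all the intervals when $K$ is large. Hence
$$
\lambda(T)\triangleq\limsup_{p\to\infty}e_p(T)/T\to0\quad\text{as }T\to0 .
$$
Choose $p_1<p_2<\cdots$ such that $q\,e_p(1/q)\le\lambda(1/q)+1/q$ for $p\ge p_q$, and set $T_p=1/q$ for $p_q\le p<p_{q+1}$. Then $T_p\to0$ and $e_p(T_p)=o(T_p)$.

Let $k_p$ be the largest $k\in[a_p,b_p]$ with $\Gamma(a_p,k)\le T_p$, and put $h_p=\Gamma(a_p,k_p)$. Summing (9) gives
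$$
\Big\|x_k-\bar x-\frac1N\sum_{i=1}^N\sum_{s=a_p}^{k-1}\gamma_sf_i(x_{i,s})\Big\|\le e_p(T_p),\qquad k\in[a_p,k_p].\tag{11}
$$
By R2 and A3, the norm of the double sum is at most a constant times $T_p$. Thus $x_k\to\bar x$ uniformly over $k\in[a_p,k_p]$ as $p\to\infty$. By (10), the same holds for each $x_{i,k}$. Consequently $f_i(x_{i,s})=f_i(\bar x)+o(1)$ uniformly in (11), and
$$
x_{k_p}=\bar x+h_pf(\bar x)+o(T_p).\tag{12}
$$

Since $J$ is closed, $d(\bar x,J)>0$, and A2 i) gives $\alpha\triangleq-f(\bar x)^Tv_x(\bar x)>0$. Expanding $v$ at $\bar x$, we obtain
$$
-\beta_p\le v(x_{k_p})-v(\bar x)=-\alpha h_p+o(T_p).
$$
Both $\beta_p$ and $\gamma_{k_p}$ are at most $e_p(T_p)=o(T_p)$. It follows that $h_p=o(T_p)$, and then that
$$
\Gamma(a_p,k_p+1)=h_p+\gamma_{k_p}=o(T_p).
$$
The maximality of $k_p$ now forces $k_p=b_p$ for large $p$. Both assertions follow from $h_p\le T_p$ and (12). ∎

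**Lemma 4.3:** Every regular sequence satisfies $\limsup_p\big(v(x_{b_p})-v(x_{a_p})\big)\le0$.

*Proof:* Otherwise, by R2, along a subsequence $v(x_{a_p})\to v_1$ and $v(x_{b_p})\to v_2>v_1$. By A2 ii), there is $c\in(v_1,v_2)\setminus v(J)$. For large $p$, let $n_p$ be the last $k\in[a_p,b_p]$ with $v(x_k)\le c$. Then $n_p<b_p$ and
$$
v(x_{n_p})\le c<v(x_{n_p+1}).
$$
Along a further subsequence $x_{n_p}\to\bar x$, and $x_{n_p+1}\to\bar x$ by (10). Hence $v(\bar x)=c$, so $\bar x\notin J$. Lemma 4.2, applied to $[n_p,b_p]$ with $\beta_p=c-v(x_{n_p})$, gives $x_{b_p}\to\bar x$. Thus $v_2=c$, a contradiction. ∎

### B. Boundedness of Truncation Numbers

**Lemma 4.4:** Suppose that $\sigma_k\to\infty$, and let $R>0$. Then there is a regular sequence $[a_m,b_m]$, defined for large $m$, with
$$
x_{a_m}\to x^*\qquad\text{and}\qquad\liminf_{m\to\infty}\|x_{b_m}-x^*\|\ge R .
$$

*Proof:* Call agent $i$ a *leader* at time $k$ if $\sigma_{i,k}=\sigma_k$, and define
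$$
r_k=\max\{\|x_{i,k}-x^*\|:\ i\text{ is a leader at time }k\}.
$$
Let $\tau_m$ be the first time at which $\sigma_k=m$. By Remark 2.1, $m\le\tau_m<\infty$. Hence $\bar\mu_m\triangleq\sup_{k\ge\tau_m}\mu_k(R)\to0$ by (7). Consider only $m\ge1$ so large that
$$
L\bar\mu_m\le R\qquad\text{and}\qquad M_m\ge\|x^*\|+2R .
$$
We claim that $r_{\tau_m}=0$ and that
$$
\sigma_k=m,\ \ r_k\le R\quad\Longrightarrow\quad\sigma_{k+1}=m,\ \ r_{k+1}\le r_k+\bar\mu_m .\tag{13}
$$

By (4), an agent with $\hat\sigma_{i,k}<m$ has $\sigma_{i,k+1}\le m$, with equality only if $x_{i,k+1}=x^*$. At $k=\tau_m-1$ this covers all agents, so $r_{\tau_m}=0$. It also shows that, for (13), only agents with $\hat\sigma_{i,k}=m$ need to be checked.

If such an agent is not a leader, then $x'_{i,k+1}=x^*$. If it is a leader, then $x'_{i,k+1}$ is a convex combination of $x^*$ and leaders' estimates, plus the term $\gamma_kO_{i,k+1}$. That term has norm at most $\bar\mu_m$, because $r_k\le R$. In both cases
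$$
\|x'_{i,k+1}-x^*\|\le r_k+\bar\mu_m\le2R .
$$
So $\|x'_{i,k+1}\|\le M_m$, and (4) gives $x_{i,k+1}=x'_{i,k+1}$ and $\sigma_{i,k+1}=m$. This proves (13).

Since $\sigma_k$ eventually exceeds $m$, (13) shows that there is a first time $b_m\in[\tau_m,\tau_{m+1}-1]$ with $r_{b_m}>R$. It also gives
$$
r_k\le\min\{(k-\tau_m)\bar\mu_m,\ 2R\},\qquad k\in[\tau_m,b_m].\tag{14}
$$
Put $a_m=\tau_m+L$. Since $L\bar\mu_m\le R<r_{b_m}$, (14) gives $a_m<b_m$, and clearly $b_m<a_{m+1}$.

By Lemma 4.1 i), every agent has truncation number $m$, and so is a leader, throughout $[a_m,b_m]$. Remark 2.1 gives R1, and (14) gives R2. Moreover,
$$
\max_i\|x_{i,a_m}-x^*\|=r_{a_m}\le L\bar\mu_m\to0,
$$
which gives R3 and $x_{a_m}\to x^*$. Finally, $\|x_{b_m}-x^*\|\ge r_{b_m}-\|X_{\perp,b_m}\|\ge R-o(1)$ by (10). ∎

**Lemma 4.5:** The sequence $\{\sigma_k\}$ is bounded.

*Proof:* Otherwise, take the intervals of Lemma 4.4 with $R=2c_0$. Since $\|x^*\|<c_0$, we have $\|x_{a_m}\|<c_0<\|x_{b_m}\|$ for large $m$. Let $n_m$ be the first $k\in[a_m,b_m]$ with $\|x_k\|\ge c_0$. By (10), $\|x_{n_m}\|\to c_0$, so along a subsequence $x_{n_m}\to y$ with $\|y\|=c_0$. Lemma 4.3, applied to $[a_m,n_m]$, gives $v(y)\le v(x^*)$. This contradicts A2 iii). ∎

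### C. Proof of Theorem 3.2

*Boundedness and consensus.* By Lemmas 4.5 and 4.1 i), all truncation numbers equal one constant from some time $k_0$ on. By Remark 2.1, (5) holds for $k\ge k_0$ and $\{X_k\}$ is bounded. Then $\gamma_kO_{k+1}\to0$ by (7), and (8) with $a=\lfloor k/2\rfloor$ gives $X_{\perp,k}\to0$. Consequently, every sequence of intervals with $k_0\le a_p\le b_p<a_{p+1}$ is regular.

*Convergence of $v(x_k)$.* Choose such intervals with $v(x_{a_p})\to\liminf_kv(x_k)$ and $v(x_{b_p})\to\limsup_kv(x_k)$. By Lemma 4.3 the two limits coincide.

*Convergence to $J$.* Let $J^*$ be the set of limit points of $\{x_k\}$. By boundedness, $J^*$ is nonempty and compact, and $d(x_k,J^*)\to0$. Take $\bar x\in J^*$, so that $v(x_k)\to v(\bar x)$. Since $\sum_k\gamma_k=\infty$, we can choose regular intervals with $x_{a_p}\to\bar x$ and $\Gamma(a_p,b_p)\ge1$. If $\bar x\notin J$, this contradicts Lemma 4.2 with $\beta_p=\sup_{k\ge a_p}|v(x_k)-v(\bar x)|$. Hence $J^*\subset J$, and (6) is proved.

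*Connectedness.* Suppose that $J^*$ is the union of two disjoint nonempty compact sets. These are a positive distance apart. Since $d(x_k,J^*)\to0$ and $x_{k+1}-x_k\to0$, the sequence eventually stays near only one of them. This is impossible, as both consist of limit points. ∎

**Remark 4.6:** The same proof permits two small weakenings of the assumptions.

First, besides A2 iii), it uses only that $v$ is differentiable, that $f^Tv_x<0$ outside $J$, and that $v(J)$ has empty interior.

Second, A5 i) can be omitted, as was noted for the boundedness assertion in [8]. Indeed, if (7) failed, A1 and A3 would give an agent $i$, a number $\epsilon>0$ and a convergent subsequence $x_{i,n_p}$ with $\gamma_{n_p}\|\varepsilon_{i,n_p+1}\|\ge\epsilon$. Taking $k=n_p+1$ and $K$ large in A5 ii) would make the upper limit there at least $\epsilon/T$ for every $T>0$, a contradiction.

## V. CONCLUDING REMARKS

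The convergence theorem for DSAAWET has been proved under its original assumptions by working only with the actual estimates. Lemma 4.4 skips the steps in which the truncation numbers differ, so the auxiliary recursion and the transfer of the noise condition [7, Appendices A and B] are not needed. Its intervals end at an exit time and are bounded by construction, which removes the local a priori bounds and the summation by parts [7, Appendix C]. They also start near consensus, so the crossing arguments need not wait for an initial disagreement to decay, as they do in [7, Appendices D and E].

The proof relies on a uniform propagation time and on continuity of the local functions. It does not address the extensions to random networks and discontinuous functions proposed in [7].

## APPENDIX
## PROOF OF LEMMA 4.1

The argument is standard; see [1], [2], and [7] for part i). Put $\Phi_{k,s}=W(k-1)\cdots W(s)$ for $k>s$, and $\Phi_{s,s}=I_N$. We first show that every entry of $\Phi_{k+L,k}$ is at least $\theta$.

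Fix $j$ and $k$, and let $S_n=\{i:[\Phi_{k+n,k}]_{ij}>0\}$. Then $S_0=\{j\}$, and $S_n\subset S_{n+1}$ because the diagonals are positive. If $S_n\ne\mathcal V$, some edge of $\mathcal G_\infty$ leaves $S_n$. This edge is present at one of the times $k+n,\dots,k+n+B-1$, so $S_{n+B}$ is strictly larger than $S_n$. Hence $S_L=\mathcal V$.

Thus for all $i,j$ there is a chain $j=i_0,i_1,\dots,i_L=i$ with $i_n\in N_{i_{n+1}}(k+n)$ for $0\le n<L$. By A4 ii), $[\Phi_{k+L,k}]_{ij}\ge\eta^L=\theta$.

i) By (2) and (4), $\sigma_{i_{n+1},k+n+1}\ge\sigma_{i_n,k+n}$ along this chain. So $\sigma_{i,k+L}\ge\sigma_{j,k}$ for all $i,j$.

ii) We can write $\Phi_{k+L,k}=\theta\Pi+(1-\theta)Q$ with $Q$ doubly stochastic. Left multiplication by a doubly stochastic matrix preserves the condition $\Pi Y=0$ and, by convexity of the squared norm, does not increase $\|Y\|$. Therefore
$$
\|\Phi_{k,s}Y\|\le(1-\theta)^{\lfloor (k-s)/L\rfloor}\|Y\|\qquad\text{whenever }\Pi Y=0 .
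$$
Since $\Pi$ commutes with each $W(s)$, iterating (5) gives
$$
X_{\perp,k}=\Phi_{k,a}X_{\perp,a}+\sum_{s=a}^{k-1}\gamma_s\Phi_{k,s+1}(I_N-\Pi)O_{s+1}.
$$
Now (8) follows, because $I_N-\Pi$ is an orthogonal projection and $\sum_{n\ge0}(1-\theta)^{\lfloor n/L\rfloor}=L/\theta$. ∎
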